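# On the essential sets of systems of variational relation problems with partial observation

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider systems of variational relation problems on a product of finite-dimensional convex bodies. The data of each agent depend on the state only through a fixed linear observation that includes the agent's own variable, and perturbations must respect the observations. We prove that all minimal essential sets of all such problems are connected if and only if every group of agents observes either the whole state or at least two dimensions beyond its own variables. The same rank condition is necessary and sufficient for the fixed point index to determine the essential sets. For scalar agents on a network, it says that the network is strongly 2-connected. If the condition fails, but every proper group observes something beyond its own variables, a Laurent polynomial refining the index detects essential isolated solutions of index zero.

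**MSC:** 49J53; 49J40; 55M20

**Keywords:** systems of variational relation problems; partial observation; minimal essential sets; fixed point index

## 1 Introduction

Luc [1] formulated variational relation problems as a common framework for equilibrium problems and variational inequalities. Systems of such problems were treated in [2], and problems with an auxiliary parameter in [3]. Their stability theory descends from Kinoshita's theorem on essential components of fixed points [4]. Its standard step is to show that minimal essential sets are connected (see [5, 6]). Yang [7] took this step for mixed problems whose relations depend on the state through a fixed mapping $P_0$. He assumed that $P_0$ sends distinct states to disjoint sets, so that each relation sees the whole state.

In network and aggregative models, each agent sees only part of the state, and a perturbation of the model should preserve this. Two questions then arise. How much must the agents see for minimal essential sets to be connected? Which sets of solutions are essential?

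For unrestricted perturbations of a mapping, O'Neill [8] answered the second question by means of the fixed point index. Restrictions can change the answer: Hauk and Hurkens [9] found an essential component of index zero in a finite game. Index characterizations for finite games have been obtained by enlarging the game with duplicate strategies [10–12], and for special isolated equilibria [13]. We know of no earlier criterion for a prescribed pattern of observations.

For linear observations that include each agent's own variable, we show that one rank condition is necessary and sufficient both for the connectedness of minimal essential sets and for the index characterization (Theorem 4.2). When the observations are coordinate projections, it is the condition that defines braces in matching theory [14]. It holds for any number of scalar agents on a ring who observe their two neighbors. It fails for three or more such agents on a line.

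## 2 Systems of variational relation problems with partial observation

Let $I$ be a finite set of agents. For $i\in I$, let $X_i\subset\mathbb R^{d_i}$, $d_i\ge1$, be compact and convex with nonempty interior. Put $X=\prod X_i$, $n=\sum d_i$ and $\Omega=\operatorname{int}X$.

Fix linear mappings $P_i$ on $\mathbb R^n$, called *observations*, and put $Z_i=P_i(X)$. Throughout, we assume that $x_i=o_i(P_ix)$ for some linear mapping $o_i$.

A problem $q=(S_i,R_i)_{i\in I}$ consists of mappings $S_i:Z_i\rightrightarrows X_i$ and relations $R_i(u,z)$ linking $u\in X_i$ and $z\in Z_i$, such that

(i) $S_i$ is continuous with nonempty compact convex values;

(ii) the graph $\operatorname{Gr}(R_i)$ is closed;

(iii) if $o_i(z)\in\operatorname{co}\{u_1,\dots,u_m\}$, then $R_i(u_k,z)$ holds for some $k$.

(**SVR**) Find $x\in X$ such that, for every $i$,
$$x_i\in S_i(P_ix)\quad\text{and}\quad R_i(u,P_ix)\text{ holds for all }u\in S_i(P_ix).$$

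Let $F(q)$ be the solution set. As in [7], the set $\mathcal M$ of all problems with the given observations carries the metric
$$\rho(q,q')=\sum_{i\in I}\Big(\sup_{z\in Z_i}H\big(S_i(z),S_i'(z)\big)+H\big(\operatorname{Gr}(R_i),\operatorname{Gr}(R_i')\big)\Big),$$
where $H$ denotes Hausdorff distance.

**Remark 2.1** Since $P_i$ is single-valued, the two ways of quantifying over the parameter in [3, 7] coincide here. The separation hypothesis of [7, Section 4] corresponds to injectivity of every $P_i$.

Call a continuous mapping into $\mathbb R^n$ *structured* if its $i$th block depends only on $P_ix$, for each $i$. We first reduce (SVR) to structured fixed point problems, using a variant of Nash's mapping [15].

**Theorem 2.1** *Each $q\in\mathcal M$ determines a structured mapping $f^q:X\to X$, continuous in $q$ for the uniform norm, with the following properties.*

(a) *$F(q)=\operatorname{Fix}f^q$. In particular, $F(q)$ is nonempty and compact.*

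(b) *If every $S_i$ is single-valued, then $f^q_i=S_i\circ P_i$.*

(c) *If structured mappings $g^\nu:X\to X$ converge uniformly to $f^q$, then there are $q^\nu\to q$ in $\mathcal M$ with $F(q^\nu)=\operatorname{Fix}g^\nu$ for all large $\nu$.*

*Proof* Fix $i$ and drop it from $S,R,Z,o$. Put
$$A(z)=\{u\in X_i:R(u,z)\text{ fails}\},\qquad Y=\{z:o(z)\in S(z),\ S(z)\cap A(z)=\emptyset\}.$$
Condition (iii) says that $o(z)\notin\operatorname{co}A(z)$.

Let $e(u,z)$ be the distance from $(u,z)$ to $\operatorname{Gr}(R)$, and let $p_z$ be the nearest point projection onto $S(z)$. Define
$$\alpha(z)=\int_{X_i}e(p_zu,z)\,du,\qquad c_\theta(z)=\frac{\theta\,p_zo(z)+\int_{X_i}e(p_zu,z)\,p_zu\,du}{\theta+\alpha(z)}$$
for $\theta\ge0$ with $\theta+\alpha(z)>0$.

We have $c_\theta(z)\in S(z)$. Moreover, $\alpha(z)>0$ exactly when $S(z)$ meets $A(z)$, and then $c_0(z)\in\operatorname{co}A(z)$. If $c_\theta(z)=o(z)$, then $p_zo(z)=o(z)$. In that case $\alpha(z)>0$ would give $c_0(z)=o(z)$, contrary to (iii). It follows that
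$$c_\theta(z)=o(z)\iff z\in Y.$$
Put $f_i^q=c_1\circ P_i$. Then (a), (b) and continuity in $q$ follow.

To prove (c), let $0<\varepsilon<1$, $\Delta=\operatorname{diam}X_i$ and $N_k=\{z:\operatorname{dist}(z,Y)<k\varepsilon\}$. Choose $0<\delta<\varepsilon$ such that $|c_1-o|>\delta$ outside $N_1$. Let $g:Z\to X_i$ be continuous with $|g-c_1|<\delta$. It suffices to construct data $S',R'$ within $O(\varepsilon)$ of $S,R$ for which the set $Y$ becomes $\{z:g(z)=o(z)\}$.

Where $\alpha>0$, let $b(z)$ be the barycenter of the measure $e(u,z)\,du$ on $X_i$. It is continuous and lies in $\operatorname{int}\operatorname{co}A(z)$, the interior being taken in $\mathbb R^{d_i}$. Choose continuous functions $\chi,\theta,\tau:Z\to[0,1]$ such that

- $\chi=1$ on $N_1$ and $\chi=0$ outside $N_2$;
- $\theta=1$ on $N_2$, and $\theta>0$ exactly on $N_3$;
- $\tau>0$ exactly where $\alpha>0$ and $2\varepsilon<\operatorname{dist}(z,Y)<4\varepsilon$, and there $\tau\Delta<\min\{\varepsilon,|c_\theta-o|\}$.

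On the open set $O=\{z\in N_4:\theta+\alpha>0\}$, put
$$c=c_\theta+\chi(g-c_1)+\tau(b-c_\theta).$$
On $Z$, put
$$S'(z)=\{u\in X_i:\operatorname{dist}(u,S(z))\le\delta\chi(z)+\Delta\tau(z)\}.$$
Then $S'$ satisfies (i), $c$ is continuous, and $c(z)\in S'(z)$. Also, $c(z)=o(z)$ exactly when $g(z)=o(z)$, and this can happen only in $N_1$.

Let $R'(u,z)$ fail precisely in the following two cases:

- $u\in A(z)$ and $\operatorname{dist}(z,Y)>3\varepsilon$;
- $z\in O$, $|u-c(z)|<\varepsilon|c(z)-o(z)|$, and either $z\in N_3$ or $u\in\operatorname{int}\operatorname{co}A(z)$.

Both conditions are open, so (ii) holds. For $z\in N_3$, the failure set lies in a ball missing $o(z)$. For other $z$, it lies in $\operatorname{co}A(z)$. Thus (iii) holds.

For $z\in N_3$, the agent's new requirement is met exactly when $c(z)=o(z)$. For $z\notin N_3$, it is never met. Indeed, if $\alpha(z)=0$, then $S'(z)=S(z)$ does not contain $o(z)$. If $\alpha(z)>0$, then $R'$ fails at $c(z)$ when $\operatorname{dist}(z,Y)=3\varepsilon$, and on $S(z)\cap A(z)$ otherwise.

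Finally, $R$ and $R'$ agree outside $X_i\times N_4$. Over $z\in Y$, $R$ always holds, and $R'$ fails only within a ball of radius at most $\varepsilon\Delta$. Hence both graphs are $O(\varepsilon)$-dense in $X_i\times N_4$, and their distance is $O(\varepsilon)$. □

## 3 Essential sets under the rank condition

**Definition 3.1** ([7]) A nonempty closed set $E\subset F(q)$ is *essential* if each neighborhood of $E$ meets $F(q')$ for all $q'\in\mathcal M$ sufficiently close to $q$. It is *minimal essential* if it has no proper essential subset.

**Definition 3.2** A *piece* of $F(q)$ is a subset that is both open and closed in $F(q)$. Its *index* is its fixed point index for $f^q$.

**Definition 3.3** For $K\subset I$, put $P_K=(P_i)_{i\in K}$ and $d_K=\sum_{i\in K}d_i$. The *rank condition* is
$$\operatorname{rank}P_K\ge\min\{n,\ d_K+2\}\quad\text{for every nonempty }K\subset I.\tag{R}$$

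**Remark 3.1** The index is additive, and $F(q)$ has index $1$. By Theorem 2.1, a piece of nonzero index is essential. By compactness and Zorn's lemma, every essential set contains a minimal one.

We pass to scalar coordinates. If coordinate $j\in\{1,\dots,n\}$ belongs to agent $i$, let $\pi_j$ be $P_i$, regarded as a surjection onto its range. A *$j$-function* is a function of $\pi_jx$. Let $V_j$ be the space of linear $j$-functions. Put $V_J=\sum_{j\in J}V_j$ and $\pi_J=(\pi_j)_{j\in J}$. Then (R) is equivalent to
$$\dim V_J\ge\min\{n,\ |J|+2\}\quad\text{for every nonempty }J\subset\{1,\dots,n\}.$$
For $w\in\mathbb R^n$, put $C_j(w)=\{\xi\in V_j:\xi(w)=0\}$ and $C_J(w)=\sum_{j\in J}C_j(w)$.

**Lemma 3.1** ([16]) *Subspaces $L_1,\dots,L_m$ of a finite-dimensional real vector space have linearly independent representatives if and only if any $k$ of them span dimension at least $k$. In that case, almost every choice of representatives is independent.*

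**Lemma 3.2** (Parametric transversality [17]) *Let $N$ be a smooth manifold, and let $\Phi(y,c)\in\mathbb R^b$ be smooth in $y\in N$ and $c\in\mathbb R^a$.*

(a) *If $\partial_c\Phi$ is everywhere surjective, then $0$ is a regular value of $\Phi(\cdot,c)$ for almost every $c$.*

(b) *If $\partial_c\Phi$ has rank greater than $\dim N$ everywhere, then $\Phi(\cdot,c)$ has no zero for almost every $c$.*

For $\kappa=0$, the next lemma follows from Lovász's theorem on Dilworth truncations [18]. We also need the case $\kappa=1$.

**Lemma 3.3** *Let $\kappa\in\{0,1\}$, and suppose that $\dim V_{J}\ge\min\{n,|J|+1+\kappa\}$ for all nonempty $J$. If $1\le|J|\le n-1-\kappa$, then the semialgebraic set*
$$\{w:\dim C_J(w)<|J|+\kappa\}$$
*has codimension greater than $\kappa$.*

*Proof* Suppose that the set contains a submanifold $N$ of codimension $\kappa$. For a partition $J_1,\dots,J_r$ of $J$, define
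$$\mathcal R(w)=\Big\{(\xi_s)\in\bigoplus_sV_{J_s}:\ \xi_s(w)=0\text{ for all }s,\ \sum_s\xi_s=0\Big\}.$$
Shrink $N$ so that $\dim\mathcal R(w)$ is constant on $N$ for every partition. Since $\dim V_j\ge2$, we may also assume that no $V_j$ annihilates a point of $N$.

Fix $w\in N$. For $v\in C_J(w)^\perp$ and $j\in J$, there is a number $\lambda_j(v)$, linear in $v$, such that
$$\xi(v)=\lambda_j(v)\xi(w)\quad\text{for all }\xi\in V_j.$$
Partition $J$ according to equality of the linear functions $\lambda_j$. Choose $v$ at which the $r$ distinct functions take distinct values $\mu_1,\dots,\mu_r$. Each space $V_{J_s}\cap w^\perp$ annihilates $C_J(w)^\perp$. These spaces therefore sum to $C_J(w)$, and
$$\dim C_J(w)=\sum_s(\dim V_{J_s}-1)-\dim\mathcal R(w).$$

Extend $\xi\in\mathcal R(w)$ to a local smooth section over $N$, and differentiate along $\dot w\in T_wN$. We obtain $\dot\xi_s(w)=-\xi_s(\dot w)$ and $\sum\dot\xi_s=0$. Evaluating the last identity at $v$ gives $\sum\mu_s\xi_s(\dot w)=0$. Thus $\sum\mu_s\xi_s$ lies in the $\kappa$-dimensional annihilator of $T_wN$.

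Hence the requirement $(\mu_s\xi_s)\in\mathcal R(w)$ imposes at most $\kappa$ linear conditions on $\xi\in\mathcal R(w)$. By iteration, at most $(r-1)\kappa$ conditions ensure that $\sum\mu_s^a\xi_s=0$ for $a=0,\dots,r-1$. By Vandermonde's determinant, these equations force $\xi=0$. So $\dim\mathcal R(w)\le(r-1)\kappa$.

If some $V_{J_s}$ has dimension $n$, then $\dim C_J(w)=n-1\ge|J|+\kappa$. Otherwise,
$$\dim C_J(w)\ge\sum_s(|J_s|+\kappa)-(r-1)\kappa=|J|+\kappa.$$
Both cases contradict $w\in N$. □

Cancelling zeros along an arc is a classical idea of Hopf and Whitney. The difficulty here is that a change in one equation affects whole fibers of $\pi_j$, and so may create zeros far from the arc.

**Theorem 3.1** *Assume* (R). *Let $G:X\to\mathbb R^n$ be such that*

(i) *each $G_j$ is a smooth $j$-function;*

(ii) *for each $x\in\partial X$, there is $j$ with $G_j(x)\ne0$ and $\pi_jx\notin\pi_j\Omega$;*

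(iii) *the zeros of $G$ lie in disjoint connected open sets $U_1,\dots,U_m\subset\Omega$, on which $|G|<\delta$.*

*Choose finitely many nonempty open subsets of each $U_k$, called targets, with at least one whenever $\deg(G,U_k)\neq0$. Then there is a structured $G'$ whose zero set is finite, lies in the union of the targets and meets every target. Moreover, $|G_j'-G_j|\le5\delta$, and $G_j'(x)=G_j(x)$ whenever $\pi_jx\notin\pi_j\Omega$.*

*Proof* If $n\le2$, every $\pi_j$ is injective. The case $n=1$ is elementary. For $n=2$, join the zeros and targets in each $U_k$ by a simple arc, and replace $G$ on a disc around that arc as in Step 6 below. Assume now that $n\ge3$.

Every change will add to $G_j$ a $j$-function vanishing outside $\pi_j\Omega$, so (ii) persists. We keep the name $G$. A *small change* is smooth and as small as needed in $C^1$, and all small changes together have uniform norm less than $\delta$. Once the zeros are nondegenerate, a small change that vanishes at them preserves the zero set.

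*Step 1: the zeros.* By Lemma 3.2(a), a small change makes all zeros nondegenerate.

Suppose that $a\ne b$ are zeros and that $J=\{j:\pi_ja=\pi_jb\}$ is nonempty. Then $\dim V_J<n$, so $\dim V_J>|J|$. For $j\notin J$, add to $G_j$ a small multiple of a bump function equal to $1$ near $\pi_ja$ and to $0$ near $\pi_jb$. The zero $b$ stays fixed, while $a$ moves in a manifold of dimension $n-|J|$. This manifold cannot lie in $b+V_J^\perp$. So a small change removes one coincidence without creating another. By repetition, every $\pi_j$ becomes injective on the zero set.

The differentials $dG_j(a)\in V_j$ can now be varied independently. Apply Lemma 3.1 to $V_1,\dots,V_{n-1},V_j$ for each $j\le n-2$. After a small change, every zero $a$ has a vector $w_a$ with
$$dG_j(a)w_a=0,\qquad\pi_jw_a\ne0\qquad(j\le n-2).$$

*Step 2: the arcs.* Let $T$ be a union of disjoint compact intervals $T_1,\dots,T_m$. Choose smooth paths $T_k\to U_k$ that meet all targets and pass through each zero $a$, with velocity $w_a$, at an interior time $t_a$. Approximate them in $C^1$ by one polynomial mapping $\gamma:\mathbb R\to\mathbb R^n$.

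Add to $\gamma$ a small generic polynomial of degree at most $n$. Since $\dim V_j\ge3$, Lemmas 3.2 and 3.3 give the following.

(A) Each $\pi_j\gamma$ is an injective immersion.

(B) $\dim C_J(\gamma'(t))\ge\min\{n-1,|J|+1\}$ for all $t$ and all nonempty $J$.

(C) For disjoint nonempty $J_1,\dots,J_r$, the set
$$\{(x,t_1,\dots,t_r):\text{the }t_s\text{ are distinct and }\pi_{J_s}x=\pi_{J_s}\gamma(t_s)\text{ for all }s\}$$
is empty or a manifold of dimension $n+r-\sum\dim V_{J_s}$.

Put $\Gamma=\gamma(T)$. By (A), there are smooth functions $\tau_j$ near $\pi_j\Gamma$ with $\tau_j(\pi_j\gamma(t))=t$ on $T$.

We make three small changes. First, add affine functions times fixed bump functions, so that the zeros become the points $\gamma(t_a)$ and $dG_j\,\gamma'(t_a)=0$ there for $j\le n-2$.

Second, for $j\le n-2$, the function $G_j\circ\gamma\circ\tau_j$ now vanishes to second order at $\pi_j\gamma(t_a)$. Subtract it from $G_j$, cut off to a ball of small radius $\sigma$ about that point. This change has $C^1$ norm $O(\sigma)$.

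Third, for $j=n-1,n$, add a generic small multiple of a smooth $j$-function whose zeros in $\pi_j\Omega$ are exactly the points $\pi_j\gamma(t_a)$. By Lemma 3.2(b), we obtain the following.

(D) For $j\le n-2$, $G_j\circ\gamma$ vanishes near every $t_a$. The pair $(G_{n-1},G_n)$ vanishes on $\Gamma$ only at the zeros of $G$.

*Step 3: excluding distant zeros.* We claim that a small change, preserving values and differentials along $\Gamma$, gives the following property.

(E) For every $x\in X\setminus\Gamma$, there is $j$ with $\pi_jx\notin\pi_j\Gamma$ and $G_j(x)\ne0$.

Let $x\notin\Gamma$, and suppose that $J=\{j:\pi_jx\in\pi_j\Gamma\}$ is nonempty. Partition $J$ into $J_1,\dots,J_r$ according to the time $t\in T$ at which $\pi_jx=\pi_j\gamma(t)$. Since $x\notin\Gamma$, no $V_{J_s}$ has dimension $n$. By (R) and (C), the points with this set $J$ lie in the images of finitely many manifolds of dimension at most
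$$n+r-\sum_s(|J_s|+2)\le n-|J|-1.$$

Add $c_j\beta_j$ to $G_j$, where $\beta_j\ge0$ is a smooth $j$-function that is positive exactly on $\pi_j\Omega\setminus\pi_j\Gamma$. At the points of $\Omega$ just considered, the $n-|J|$ values $G_j(x)$, $j\notin J$, vary independently with $c$. By Lemma 3.2(b), for almost every $c$ they never vanish together. Points with $J=\emptyset$ are not zeros of $G$, and boundary points are covered by (ii). This proves the claim.

By compactness, (E) has the following consequence.

(F) For every neighborhood $N$ of $\Gamma$, there is $\eta>0$ such that arbitrary changes of the $G_j$ within distance $\eta$ of $\pi_j\Gamma$ create no zero outside $N$.

*Step 4: the first $n-2$ equations.* By (D), the functions $G_j\circ\gamma\circ\tau_j\circ\pi_j$, $j\le n-2$, vanish on a neighborhood $N_0$ of the zero set. Apply (F) to
$$N=N_0\cup\{(G_{n-1},G_n)\ne0\},$$
which is a neighborhood of $\Gamma$ by (D).

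For $j\le n-2$, subtract from $G_j$ the function $G_j\circ\gamma\circ\tau_j$, cut off to a sufficiently thin neighborhood of $\pi_j\Gamma$. This changes $G_j$ by less than $2\delta$. The zeros remain the same and nondegenerate, and now
$$G_1=\dots=G_{n-2}=0\quad\text{on }\Gamma.$$

*Step 5: a surface through the arcs.* For each $j\le n-2$, choose finitely many smooth $j$-functions that vanish on $\Gamma$ and whose differentials span $C_j(\gamma'(t))$ at every $\gamma(t)\in\Gamma$. Add a generic small linear combination of them to $G_j$. We claim that, along $\Gamma$, the forms $dG_1,\dots,dG_{n-2}$ are independent, and that $\pi_{n-1}$ and $\pi_n$ are injective on their common kernel.

For independence, consider $\sum_{j\in J}\xi_j\,dG_j(\gamma(t))=0$, where $J\subset\{1,\dots,n-2\}$ and $\xi$ is a unit vector with nonzero entries. The pairs $(t,\xi)$ have dimension $|J|$. By (B), the derivative in the perturbation parameters has rank at least $|J|+1$. Lemma 3.2(b) excludes such a relation.

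For injectivity, let $l\in\{n-1,n\}$ and $w=\gamma'(t)$, and let $v$ be a unit vector with $\pi_lv=0$. Put
$$J=\{j:C_j(w)\text{ annihilates }v\}.$$
Then $l\in J$. The space $C_J(w)^\perp$ contains the independent vectors $v$ and $w$, so by (B) its dimension is at most $n-|J|-1$. The condition $\pi_lv=0$ defines a proper subspace of it. Thus the pairs $(t,v)$ with this $J$ form a semialgebraic set of dimension at most $n-|J|-2$.

The equations $dG_j\,v=0$ with $j\le n-2$ and $j\notin J$ number at least $n-|J|-1$, and they vary independently with the parameters. Lemma 3.2(b), applied on smooth strata, proves the claim.

Repeat Step 3 to restore (E) and (F).

*Step 6: cancellation.* Near $\Gamma$, the set $M=\{G_1=\dots=G_{n-2}=0\}$ is an oriented surface. By (A) and Step 5, $\pi_{n-1}$ and $\pi_n$ are injective on a compact neighborhood $M_0$ of $\Gamma$ in $M$. Choose a neighborhood $N$ of $\Gamma$ with $N\cap M\subset M_0$, and take $\eta$ from (F).

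Choose closed disc neighborhoods $D_k\subset U_k$ of $\gamma(T_k)$ in the interior of $M_0$, so thin that each $\pi_jD_k$ lies within $\eta/2$ of $\pi_j\Gamma$. The zeros of $\varphi=(G_{n-1},G_n)$ in $D_k$ are the zeros of $G$ in $U_k$, with the same signs. So $\varphi$ has winding number $\deg(G,U_k)$ on $\partial D_k$.

Replace $\varphi$ on $D_k$, keeping its boundary values and the bound $|\varphi|<2\delta$, as follows. If $U_k$ has no target, the winding number is zero, and we use an extension without zeros. Otherwise, choose a point of $\Gamma$ in each target. Extend $\varphi$ radially with a single zero at one chosen point. Then multiply by a function with values in $[0,1]$ that equals $1$ on $\partial D_k$ and vanishes exactly at the chosen points.

For $j=n-1,n$, the change in $G_j$ on $M_0$ is a continuous function on $\pi_jM_0$, bounded by $4\delta$. By Tietze's theorem, it extends with the same bound and with support in $\pi_j\Omega$, within $\eta$ of $\pi_j\Gamma$. The resulting mapping $G'$ has no zero outside $N$, by (F). Its zeros in $N$ lie on $M_0$, so they are exactly the chosen points. □

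**Theorem 3.2** *Assume* (R), *and let $q\in\mathcal M$.*

(a) *If a closed set $L\subset F(q)$ meets every piece of nonzero index, then $H(F(q^\nu),L)\to0$ for some sequence $q^\nu\to q$ in $\mathcal M$.*

(b) *A nonempty closed set $E\subset F(q)$ is essential if and only if each of its neighborhoods contains a piece of nonzero index.*

(c) *Every minimal essential set of $F(q)$ is connected.*

*Proof* (a) Let $\delta>0$. Only finitely many components $U_k$ of $\{x\in X:|x-f^q(x)|<\delta\}$ meet $F(q)$. Each $U_k\cap F(q)$ is a piece, and $U_k\cap\Omega$ is connected because $X$ is convex.

Approximate $f^q$ within $\delta$ by a smooth structured $g:X\to\Omega$. Take it so close that its fixed points lie in the sets $U_k$, with the same total indices. Choose a finite $\delta$-net of each $L\cap U_k$. For each point of the net, choose a target in $U_k\cap\Omega$ lying within $\delta$ of it. Theorem 3.1, with $2\delta$ in place of $\delta$, applies to $G=\mathrm{id}-g$ and gives $G'$.

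Let $g'(x)$ be the nearest point of $X$ to $x-G'(x)$. Then $g'$ is structured and within $O(\delta)$ of $f^q$. If $x_i\in\partial X_i$, then $P_ix\notin P_i\Omega$, so $g_i'(x)=g_i(x)\ne x_i$. In $\Omega$, the fixed points of $g'$ are the zeros of $G'$. Hence $H(\operatorname{Fix}g',L)\le2\delta$. Let $\delta\to0$ and apply Theorem 2.1(c).

(b) Sufficiency follows from Remark 3.1. Conversely, suppose that an open set $N\supset E$ contains no piece of nonzero index. Then (a) applies to $L=F(q)\setminus N$. Since $L$ is disjoint from $E$, the set $E$ is not essential.

(c) Suppose that a minimal essential set is the union of disjoint nonempty closed sets $E_1,E_2$. Neither is essential. By (b), they have disjoint open neighborhoods containing no piece of nonzero index. By additivity, the union of these neighborhoods contains none either. This contradicts (b). □

In particular, under (R), a component that is open in $F(q)$ is essential exactly when its index is nonzero. It is then a minimal essential set.

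## 4 Necessity of the rank condition

Suppose that a group of agents controls $p$ coordinates and observes exactly $p+1<n$ dimensions. In suitable linear coordinates, every structured mapping has the form
$$G(y,z)=\big(g(y),h(y,z)\big),\qquad y\in\mathbb R^{p+1},\ z\in\mathbb R^r,\ g\in\mathbb R^p,\ h\in\mathbb R^{r+1},\tag{1}$$
where $r\ge1$. Let $B\subset\mathbb R^{p+1}$ be a closed ball and $D\subset\mathbb R^r$ a closed cube. Call $B\times D$ *admissible* if $h\ne0$ on $B\times\partial D$ and $G\ne0$ on $\partial B\times D$.

For an admissible box, let $O$ be the open subset of $B$ where $h(y,\cdot)$ has no zero in $D$. If $\zeta$ is a path in $B$ with endpoints in $O$, consider the degree of $(s,z)\mapsto h(\zeta(s),z)$ on $[0,1]\times D$. It is additive under concatenation and invariant under homotopy. It therefore equals $\omega(\zeta(1))-\omega(\zeta(0))$ for a locally constant function $\omega:O\to\mathbb Z$, unique up to an additive constant.

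**Definition 4.1** The *index polynomial* of $G$ on $B\times D$ is
$$\Lambda(t)=\sum_{k\in\mathbb Z}\deg\big(g|_{\partial B},\ \partial B\cap\{\omega=k\}\big)\,t^k.$$

The sum is finite because the zeros of $g|_{\partial B}$ form a compact subset of $O$. The polynomial is defined up to a factor $\pm t^k$. Winding numbers are recorded as exponents in a similar way in virtual knot theory [19].

**Lemma 4.1** *The polynomial $\Lambda$ is unchanged under sufficiently small perturbations of the form* (1). *It vanishes if $G$ has no zero in $B\times D$. Moreover,*
$$\Lambda(1)=0,\qquad\Lambda'(1)=\pm\deg(G,B\times D).$$

*Proof* Choose a compact neighborhood of the zeros of $g|_{\partial B}$ in $O\cap\partial B$. A small perturbation keeps those zeros in this neighborhood. It also preserves $\omega$ there, together with the local degrees of $g$. This proves the first assertion.

We may therefore assume that $g$ is smooth, with $0$ a regular value on $B$ and on $\partial B$. Then $g^{-1}(0)$ consists of oriented circles and arcs. Up to a common sign, an arc from $y$ to $y'$ contributes $t^{\omega(y')}-t^{\omega(y)}$ to $\Lambda$, and $\omega(y')-\omega(y)$ to the degree of $G$. Circles contribute to neither. If $G$ has no zero, every arc lies in $O$, so $\omega$ is constant on it. □

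Call the observations *irreducible* if $\operatorname{rank}P_K>d_K$ for every nonempty proper $K\subset I$.

**Theorem 4.1** *If* (R) *fails, some $q\in\mathcal M$ has a disconnected minimal essential set. If, in addition, the observations are irreducible, then this set can consist of two points, and some $q\in\mathcal M$ has an essential isolated solution of index zero.*

*Proof* It suffices to construct a structured mapping $G$ on $\mathbb R^n$ with the corresponding behavior on a compact box. Indeed, after a translation and dilation, the box lies in $\Omega$. After multiplying $G$ by a small positive constant, $x-G(x)\in\Omega$ on the box. Let $S_i(P_ix)$ consist of the nearest point of $X_i$ to the $i$th block of $x-G(x)$, and let $R_i$ always hold. Then $f^q=\mathrm{id}-G$ on the box. Nearby problems give small structured perturbations of $G$, and small constant changes of $G$ give nearby problems.

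*Case 1: the observations are reducible.* There is a nonempty proper set $J$ of coordinates whose equations involve only the coordinates in $J$. Number the coordinates so that $1\in J$ and $2\notin J$. Put
$$G_1=x_1-\max\{-1,\min\{1,x_1\}\},\qquad G_2=x_2^2-1,\qquad G_j=x_j\quad(j\ge3).$$
In the $(x_1,x_2)$-plane, let
$$E=\big([-1,0]\times\{1\}\big)\cup\big([0,1]\times\{-1\}\big).$$

Consider a small structured perturbation. By degree theory, the equations in $J$ have a solution with $x_1$ near $[-1,1]$ and the other coordinates in $J$ near zero. With these coordinates fixed, the remaining equations have solutions near both $x_2=1$ and $x_2=-1$. One of the two resulting zeros is near $E$, so $E$ is essential.

The perturbations $G_1\pm\varepsilon$ show that neither segment is essential. Any minimal essential subset of $E$ is therefore disconnected.

*Case 2: the observations are irreducible.* Some nonempty $J$ satisfies $\dim V_J=|J|+1<n$. Number the coordinates so that $1\in J$ and $2,3\notin J$.

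By Lemma 3.3 with $\kappa=0$ and Lemma 3.1, a generic $w$ admits forms $\ell_j\in C_j(w)$, any $n-1$ of which are independent. Rescale them so that $\sum\ell_j=0$. Choose $s_j\in V_j$ with $s_j(w)=1$ for $j=1,2,3$, and put $s=s_1$. By adding a multiple of $\ell_2$ to $s_2$, arrange that $s_2$ vanishes on the line
$$\{s=0,\ \ell_j=0\text{ for }j\ne2,3\}.$$

For a large constant $\lambda$, put $u_j=\lambda\ell_j$. Use the coordinates
$$y=\big(s,(u_j)_{j\in J}\big),\qquad z=(u_j)_{j\notin J,\ j\ne3}.$$
The components of $y$ span $V_J$, so all structured mappings have the form (1). In these coordinates, $s_2$ and $s_3$ tend to $s$ as $\lambda\to\infty$.

In both examples below, put $G_j=u_j$ for $j\ge4$. The calculation of $\Lambda$ then takes place in the three-dimensional space where these $u_j$ vanish. There $u_1+u_2+u_3=0$.

For the isolated solution, put
$$G_1=u_1(|u_1|-2s),\qquad G_2=|u_2|-s_2,\qquad G_3=|u_3|-2s_3.$$
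Consider first the limit $s_2=s_3=s$. The zeros of $h$ project to the rays $u_1=-3s,-s,s,3s$ with $s\ge0$. The zeros of $g$ form the rays $u_1=\pm2s$, $s\ge0$, and the two halves of the $s$-axis. Hence the origin is the only zero of $G$. The box with $D=[-2,2]^r$ and a small ball $B$ about $0$ is admissible.

Along a segment with fixed $s>0$, the four zeros of $h$ have signs $+,-,-,+$, up to a common sign. Thus $\omega$ takes the successive values $0,1,0,-1,0$, and it is $0$ for $s<0$. In cyclic order, the four zeros of $g|_{\partial B}$ have alternating degrees and $\omega$-values $1,0,-1,0$. Therefore
$$\Lambda(t)=\pm(t-2+t^{-1}).\tag{2}$$

For large finite $\lambda$, the polynomial is the same. The origin remains the only zero, because each equation is positively homogeneous. By Lemma 4.1, its index is zero, and every small structured perturbation has a zero in the box. These zeros approach the origin as the perturbation tends to zero. So the origin is essential.

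For the two-point set, put
$$G_1=u_1s,\qquad G_2=|u_2|-1-s_2,\qquad G_3=|u_3|-1,$$
with the same $D$ and a small $B$. On the three-dimensional space, $s_2=s+cu_1/\lambda$ for a constant $c$. There the zeros of $h$ in the box form two branches,
$$u_2=\pm(1+s_2),\qquad u_1=\mp s_2.$$
For large $\lambda$, they project to lines through the origin close to $u_1=\mp s$. So the zeros of $G$ in the box are the two points $a_\pm$ with $y=0$ and $u_2=\pm1$.

Each branch contributes to $\omega$ a unit step across its line. The four half-axes on which $g$ vanishes lie in the four sectors between these lines, and their degrees alternate. Hence (2) holds again, and $\{a_+,a_-\}$ is essential.

Finally, $G_1\le0$ on the branch through $a_+$, and $G_1\ge0$ on the other. The perturbations $G_1\mp\varepsilon$ show that neither point is essential. □

**Theorem 4.2** *For linear observations that include each agent's own variable, the following are equivalent.*

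(a) *The rank condition* (R) *holds.*

(b) *For every $q\in\mathcal M$, a nonempty closed subset of $F(q)$ is essential exactly when each of its neighborhoods contains a piece of nonzero index.*

(c) *For every $q\in\mathcal M$, all minimal essential sets are connected.*

*If the observations are irreducible, these are also equivalent to*

(d) *For every $q\in\mathcal M$, each essential isolated solution has nonzero index.*

*Proof* Theorem 3.2 and its proof give (a)⇒(b)⇒(c), and (b) clearly implies (d). Theorem 4.1 gives the converses. □

**Corollary 4.1** (i) *Suppose that each agent observes its own variable and those of its in-neighbors in a directed graph. Then* (a)–(c) *of Theorem 4.2 hold exactly when the graph is strongly connected and remains so after the deletion of any one agent with $d_i=1$.*

(ii) *Suppose that $|I|\ge3$, that $d_i=d$ for all $i$, and that $P_ix=(x_i,\sum_kx_k)$. Then* (a)–(d) *of Theorem 4.2 hold exactly when $d\ge2$.*

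*Proof* In (i), graphs with at most one vertex count as strongly connected. Condition (R) fails exactly when some group does not observe all agents, and observes outside itself either nobody or one scalar agent. In (ii), $\operatorname{rank}P_K=d_K+d$ for every nonempty proper $K$. □

The last result shows that, for one basic family violating (R), the index polynomial decides the stability of isolated interior solutions.

**Theorem 4.3** *Let $I=\{1,2,3\}$, $d_1\ge2$ and $d_2=1$. Suppose that agent $1$ observes $(x_1,x_2)$, and that the others observe the whole state. Let $x^*\in\Omega$ be an isolated solution of $q$. Let $\Lambda$ be the index polynomial of $G=\mathrm{id}-f^q$ on an admissible box in $\Omega$, centered at $x^*$ and containing no other solution. Then $x^*$ is essential if and only if $\Lambda\ne0$.*

*Proof* Here $y=(x_1,x_2)$, $z=x_3$ and $p=d_1$. Admissible boxes exist: choose a small cube first, and then a sufficiently small ball. Sufficiency follows from Lemma 4.1.

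Suppose that $\Lambda=0$ on $B_0\times D_0$. Choose an arbitrarily small concentric box $B\times D$ with $h\ne0$ on $B\times(D_0\setminus\operatorname{int}D)$. Perturb $g$ slightly to a smooth mapping with regular value $0$ on $B_0$, $\partial B_0$ and $\partial B$. Do so while keeping all zeros of $G$ in $B_0\times D_0$ inside $\operatorname{int}(B\times D)$.

Along the arcs of $g^{-1}(0)$ between the two spheres, $\omega$ is constant. So the polynomial on $B\times D$ also vanishes. The zeros of $g|_{\partial B}$ can therefore be grouped in pairs with opposite degrees and equal values of $\omega$.

Since $p\ge2$, the pairs lie in the interiors of disjoint discs in $\partial B$. Cut disjoint half-balls out of $B$ over these discs, so that the closure of the remainder is a ball. By Hopf's theorem, $g|_{\partial B}$ extends without zeros over the inner face of each half-ball. Extend radially over each half-ball and over the remainder. The new zero set of $g$ in $B$ consists of one point and of disjoint arcs joining the pairs.

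For each arc $\zeta$, the degree of $h$ on $\zeta\times D$ is zero. Thus $h$ extends without zeros from the boundary of $\zeta\times D$. Over the isolated point, $h$ extends without zeros from $\partial D$ to $D$, because every mapping $S^{r-1}\to S^r$ is null-homotopic. By Tietze's theorem, extend these choices to $B\times D$, keeping $h$ on $\partial(B\times D)$.

All extensions can be bounded by the maximum of $|G|$ on $B\times D$, which is arbitrarily small. The resulting structured mapping $G'$ has no zero in $B_0\times D_0$. Project $\mathrm{id}-G'$ onto $X$ and apply Theorem 2.1(c). It follows that $x^*$ is not essential. □

**Remark 4.1** When (R) fails, we have not characterized the essential sets beyond Theorem 4.3. Our perturbations may also depend on each agent's own variable. They are therefore more general than perturbations of the best replies of an ordinary game, which are not treated here.
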